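# Filtering Before or After the Switch: Limits of Linear Compensation in Q-Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Q-learning needs order $H^4/\varepsilon^2$ samples per state-action pair, where $H$ is the effective horizon, whereas the minimax rate is $H^3/\varepsilon^2$. Its switching system model suggests replacing the step-size by a better linear controller. We prove that this cannot close the gap. Under synchronous sampling, every linear time-invariant controller that is driven by the temporal-difference error and treats states and actions symmetrically needs $\Omega(H^4/\varepsilon^2)$ iterations, whatever its order and gains. This covers momentum, PID control, soft target updates, dueling parameterizations and their combinations. The same bound holds for all time-varying averaging schemes. We then show that one first-order lead filter placed after the maximization removes the obstruction. With constant gains, the final iterate attains the minimax rate up to logarithms, and for small $\varepsilon$ so does its greedy policy.

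**Index Terms:** Reinforcement learning, Q-learning, switching system, fundamental limitations, sample complexity.

## I. Introduction

Q-learning is the basic model-free method of reinforcement learning. Lee [1], building on [2], bounded its final iterate by treating the recursion as a switching system, and suggested that this connection with control could lead to new algorithms.

There is a precise target for such a design. Let $H=1/(1-\gamma)$, where $\gamma$ is the discount factor. Estimating $Q^*$ to accuracy $\varepsilon$ takes $\tilde\Theta(H^3/\varepsilon^2)$ samples per pair [3], but Q-learning takes $\tilde\Theta(H^4/\varepsilon^2)$ [4]. With a constant step-size, Q-learning is just an integral controller driven by the temporal-difference (TD) error. Can another linear controller recover the missing factor $H$?

The answer depends on which side of the maximization the filter is placed. For filters of the TD error, Theorem 1 shows that the settling time $T$ and the worst-case steady-state bias $\varepsilon$ obey
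$$
T\varepsilon^2\ \ge\ cH^4 \tag{1}
$$
with an absolute constant $c>0$. Plain Q-learning is therefore optimal in this class, up to logarithms. Stability on cyclic problems forces a fast controller to pass noise, and the maximization turns that noise into bias.

For a lead filter applied to the maximized values, Theorem 3 gives
$$
\mathbb E\|Q_k-Q^*\|_\infty\le C\sqrt{\frac{q\beta H^3}{d_{\min}}}+CH(1-\beta/2)^k. \tag{2}
$$
Here $\beta$ is a constant step-size, $d_{\min}$ is the smallest sampling probability, and $q$ is logarithmic. Hence $\tilde O(H^3/(d_{\min}\varepsilon^2))$ iterations suffice.

*Related works.* The closest lower bound is that of Li et al. [4], for Q-learning with constant or rescaled linear step-sizes. Peng [5] extends it to constant steps chosen from pilot data. We follow [4] in using overestimation as the source of error, but our controller is arbitrary and its impulse response may change sign. Overestimation is studied through switching systems in [6], and limits on accelerating noiseless value iteration appear in [7]. In optimization, the view of algorithms as linear controllers is developed in [8], and a trade-off between settling time and noise amplification is proved for two-step momentum in [9].

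The minimax rate is attained by variance reduction with epochs and batches [10], [11], [12]. The error cancellation behind our upper bound goes back to speedy Q-learning [13]. Our synchronous algorithm is a change of variables in Baird's advantage learning [14]; see also [15]. The closest upper bound is that of Kozuno et al. [16], who prove that a minibatch method of this family yields a nearly minimax optimal non-stationary policy for small $\varepsilon$.

## II. Preliminaries

### A. Notation

We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$. A sequence $(u_k)$ has the formal generating series $u(z)=\sum_ku_kz^k$. For real $z\in(0,1)$, its *Abel mean* is $(1-z)u(z)$. Abel means are averages of Cesàro means, with weights that move to infinity as $z\uparrow1$. An asymptotic norm bound on the Cesàro means therefore also holds for the Abel means.

### B. Markov decision problem

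A Markov decision problem (MDP) has $S$ states, $A\ge2$ actions and $n=SA$ pairs $x=(s,a)$. Its transition matrix is $P\in\mathbb R^{n\times S}$, and its rewards $r(x,s')$ have mean vector $R\in\mathbb R^n$. The optimal values satisfy
$$
Q^*=R+\gamma PV^*,\qquad V^*(s)=\max_aQ^*(s,a).
$$
The value of a policy $\pi$ is $V^\pi$. For a table $Q_k$ we write $V_k(s)=\max_aQ_k(s,a)$ and $\bar Q_k(s)=A^{-1}\sum_aQ_k(s,a)$.

### C. Switching system

Let $s_k'(x)\sim P(x,\cdot)$ be independent over $k$ and $x$. The TD error is
$$
\delta_k(x)=r(x,s_k'(x))+\gamma V_k(s_k'(x))-Q_k(x).
$$
As in [1], $V_k=\Pi_{Q_k}Q_k$, where the matrix $\Pi_{Q_k}$ selects the greedy actions. The conditional mean of $\delta_k$ is $R+(\gamma P\Pi_{Q_k}-I)Q_k$, so the learning loop is affine except for the switch $\Pi_{Q_k}$. A filter can act before the switch, between $\delta$ and $Q$. It can also act after the switch, between $V$ and the bootstrap target.

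### D. Assumptions and definitions

**Assumption 1.** We have $\gamma\in[1/2,1)$ and $|r|\le1$. The initial table is deterministic, with $\|Q_0\|_\infty\le1$.

**Definition 1.** A *TD-error controller* is a recursion
$$
Q_k=Q_0+\sum_{j<k}K_{k-j}\delta_j,\qquad
(K_iu)(s,a)=\kappa_i\big(u(s,a)-\bar u(s)\big)+(M_i\bar u)(s), \tag{3}
$$
with arbitrary $\kappa_i\in\mathbb R$ and $M_i\in\mathbb R^{S\times S}$, $i\ge1$. These gains may depend on $S$, $A$, $\gamma$ and the desired accuracy, but not on $P$ or $r$.

Every matrix that commutes with relabeling the states, and the actions within each state, has the form of $K_i$. Examples of (3) include:

- Q-learning, where $K_i=\alpha I$.
- Heavy-ball momentum, where $K_i=\alpha(1+\mu+\dots+\mu^{i-1})I$.
- Nesterov momentum, fixed-gain PID control [17] and soft target updates [18], with $Q_k$ the table that enters the maximum.
- Tabular dueling updates [19], which give the row means their own gain.

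**Definition 2.** Let $T\ge1$ be an integer. A TD-error controller is *$(T,\varepsilon)$-accurate* if, for every MDP with the given $S,A,\gamma$ and every $Q_0$ allowed by Assumption 1,
$$
\mathbb E\|Q_k-Q^*\|_\infty^2\le 20^{-2}\quad\text{for all }k\ge T, \tag{4}
$$
$$
\limsup_{k\to\infty}\Big\|\frac1k\sum_{j<k}\mathbb EQ_j-Q^*\Big\|_\infty\le\varepsilon. \tag{5}
$$

Both conditions hold if the root mean square error is at most $\varepsilon\le1/20$ from time $T$ on. The definition asks for less, since (5) permits unlimited averaging of the iterates.

We use three standard results.

**(F1) Khintchine's inequality [20].** For independent uniform signs $\chi_j$ and real $c,c_j$,
$$
\mathbb E\Big|c+\sum_jc_j\chi_j\Big|\ge\Big(\frac12\sum_jc_j^2\Big)^{1/2}.
$$
The case $c\ne0$ follows from the case $c=0$ by symmetry and convexity.

**(F2) Schottky's theorem [21].** If $g$ is holomorphic on the unit disc, omits $0$ and $1$, and has $|g(0)|\le B$, then $|g|$ is bounded on $|z|\le1/2$ by a constant depending only on $B$.

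**(F3) The Burkholder–Rosenthal inequality [22].** For martingale differences $\xi_j$ with conditional variances $v_j$, and $q\ge2$,
$$
\Big\|\sum_j\xi_j\Big\|_{L^q}\lesssim\sqrt q\,\Big\|\Big(\sum_jv_j\Big)^{1/2}\Big\|_{L^q}+q\,\big\|\max_j|\xi_j|\big\|_{L^q}.
$$

## III. Filters Before the Switch

Fix a $(T,\varepsilon)$-accurate controller, and define
$$
L(z)=\frac{\kappa(z)}{1+\kappa(z)}=\sum_{i\ge1}\ell_iz^i,\qquad
\|\ell\|^2=\sum_i\ell_i^2\in[0,\infty].
$$
The filter $L$ maps the difference between the targets of two actions to the difference between their table entries. We bound $\|\ell\|$ from below using $T$, and from above using $\varepsilon$.

### A. A fast controller passes noise

We begin with two lemmas on analytic functions.

**Lemma 1.** There is an absolute constant $C_0\ge1$ with the following property. If $f$ is meromorphic on the unit disc, $f(0)=0$, and $f$ omits every $S$-th root of unity, then $|f(z)|<1$ whenever $(1-|z|)^{C_0}>2\pi/S$.

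*Proof.* First let $g$ be meromorphic on the disc with $g(0)=0$. Suppose it omits three points $a_i$ with $1\le|a_i|\le6$ and mutual distances at least $1/2$. The map
$$
m(w)=\frac{(w-a_1)(a_2-a_3)}{(w-a_3)(a_2-a_1)}
$$
sends these points to $0,1,\infty$, and both $|m(0)|$ and $1/|m'(0)|$ are bounded by absolute constants. Applying (F2) and Cauchy's estimate to $m\circ g$ gives $|g'(0)|\le C_0$.

Now suppose $f(z)=(1-t)e^{\mathrm i\psi}$ with $2\pi/S\le t\le1$. For $j=0,1,2$, the arc of angles $[\psi+2jt,\psi+(2j+1)t]$ contains an $S$-th root of unity. These three roots are at least $t/2$ apart, and their distances from $f(z)$ lie in $[t,6t]$. The preceding bound, applied to $g(u)=[f(z+(1-|z|)u)-f(z)]/t$, yields
$$
|f'(z)|\le C_0\,\frac{1-|f(z)|}{1-|z|}.
$$
Integrating along a radius gives $1-|f(z)|\ge(1-|z|)^{C_0}$ up to the first point where $1-|f|=2\pi/S$. Such a point cannot occur while $(1-|z|)^{C_0}>2\pi/S$. ∎

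The next lemma bounds the response of a positive feedback loop by the energy of its filter. No sign condition on the coefficients is needed.

**Lemma 2.** Let $f=\sum_{j\ge1}f_jz^j$ be holomorphic near $\{|z|\le\varrho\}$, where $0<\varrho\le1$, and suppose $|f|<1$ on that set. Then the coefficients of $F=f^2/(1-f)$ satisfy
$$
|F_j|\le16\varrho^{-j}\sum_i|f_i|^2.
$$

*Proof.* We claim that $\operatorname{Re}F\ge-4|f|^2$. If $|f|\le1/2$, then $|F|\le2|f|^2$. Otherwise, use $F=(1-f)^{-1}-1-f$ and $\operatorname{Re}(1-f)^{-1}\ge1/2$ to get
$$
\operatorname{Re}F\ge-\tfrac12-|f|\ge-4|f|^2.
$$

On the circle $|z|=\varrho$, the function $\operatorname{Re}F$ has mean $F(0)=0$. Its mean absolute value is thus twice the mean of its negative part, which gives at most $8\sum_i|f_i|^2$. Finally, for $j\ge1$, the number $F_j\varrho^j$ is twice the $j$-th Fourier coefficient of $\operatorname{Re}F$. ∎

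**Proposition 1.** If $A$ divides $S$ and $S>2\pi(2T)^{C_0}$, then $\|\ell\|^2\ge H/(264T)$.

*Proof.* Label the states by $\mathbb Z_S$ and the actions by $0,\dots,A-1$. For $j\in\mathbb Z_S$, consider the deterministic MDP with transitions
$$
(s,a)\mapsto s+j+aS/A.
$$
Action $0$ has reward $0$, and all others have reward $-1/2$. Thus $V^*=0$ and $Q^*=R$. Put
$$
\omega=e^{2\pi\mathrm i/S},\qquad\lambda=\gamma\omega^j,\qquad\varphi(s,a)=\omega^{s+aS/A},
$$
and start from $Q_0=Q^*+\tau\operatorname{Re}\varphi$, where $0<\tau\le1/8$.

Suppose that $Q_k=Q^*+\tau\operatorname{Re}(c_k\varphi)$ and $\|Q_k-Q^*\|_\infty\le1/4$. Then action $0$ is greedy everywhere, and
$$
\delta_k=\tau\operatorname{Re}\big((\lambda-1)c_k\varphi\big).
$$
The rows of $\varphi$ have mean zero, so $K_i$ acts on $\delta_k$ as $\kappa_i$. Consequently, as long as all earlier errors are at most $1/4$,
$$
Q_k=Q^*+\tau\operatorname{Re}(c_k\varphi),\qquad c_k=1+(\lambda-1)\sum_{i<k}\kappa_{k-i}c_i. \tag{6}
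$$
The recursion defines $c_k$ for all $k$, independently of $\tau$, and gives
$$
G_\lambda(z):=(1-z)c(z)=\frac1{1+(1-\lambda)\kappa(z)}=\frac{1-L(z)}{1-\lambda L(z)}. \tag{7}
$$

*Stability.* Choose $\tau$ so small that $\tau|c_k|\le1/4$ for $k<T$. By (4) and induction, (6) holds for every $k$. Since $\max_s|\operatorname{Re}(c_k\omega^s)|\ge|c_k|/2$, the sequence $c_k$ is bounded. Hence $G_\lambda$ is holomorphic on the unit disc.

It follows that $L=(1-G_\lambda)/(1-\lambda G_\lambda)$ is meromorphic there. It omits $1/\lambda$, because that value corresponds to $G_\lambda=\infty$. By the identity theorem, this is the same function $L$ for every $j$. Thus $f=\gamma L$ omits all $S$-th roots of unity. Lemma 1 gives $|f|<1$ on $|z|\le\varrho:=1-1/(2T)$.

*Speed.* Now take $j=0$ and $\tau=1/8$, so that $c_k$ is real. If $|c_k-1|<1/2$ for all $k\le T$, then (6) holds through time $T$, and the error at time $T$ exceeds $1/16$. This contradicts (4). Hence $|c_k-1|\ge1/2$ for some $k\le T$.

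By (7), $G_\gamma=1-(f+F)/(\gamma H)$, with $F$ as in Lemma 2. The number $c_k$ is the $k$-th partial sum of the coefficients of $G_\gamma$. Cauchy–Schwarz, Lemma 2 and $\varrho^{-T}\le2$ now give
$$
\frac H4\le\frac{\gamma H}2\le\Big|\sum_{i=1}^k(f_i+F_i)\Big|
\le\sqrt T\|\ell\|+32T\|\ell\|^2\le\frac14+33T\|\ell\|^2.
$$
The claim follows because $H\ge2$. ∎

### B. The switch turns noise into bias

A controller might offset overestimation by shrinking its estimates. The next lemma shows that accuracy on noiseless problems leaves little room for this.

**Lemma 3.** On any MDP with $Q_0=0$, the vectors $e_k=\mathbb E\bar\delta_k$ satisfy
$$
\limsup_{z\uparrow1}\|(1-z)e(z)\|_\infty\le2\varepsilon/H.
$$

*Proof.* Define the formal series $N(z)=(I+M(z)/H)^{-1}$. First consider the MDP in which every action at $s$ returns to $s$ with reward $v(s)\in\{-1,1\}$, started from $Q_0=0$. The rows of $Q_k$ stay constant, $\bar\delta_k=v-\bar Q_k/H$, and (3) gives
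$$
Hv-(1-z)\bar Q(z)=HN(z)v.
$$
By (4), $\bar Q_k$ is bounded. The sign vectors $v$ span $\mathbb R^S$, so $N$ converges on the unit disc. Here $V^*=Hv$. Applying (5) and maximizing over the finitely many $v$ gives
$$
\limsup_{z\uparrow1}\|N(z)\|_\infty\le\varepsilon/H.
$$

On a general MDP, let $m_k=\mathbb E\bar Q_k$. Then $m=Me$ and $NM=H(I-N)$, so
$$
e=N(e+m/H).
$$
For $k\ge T$, condition (4) gives $\|e_k\|_\infty\le1/10$ and $\|m_k\|_\infty\le H+1/20$. The series $e$ and $m$ therefore converge on the disc, and the Abel means of $e+m/H$ are asymptotically bounded by $2$. ∎

**Proposition 2.** If $S\ge4\pi\sqrt H$, then $\|\ell\|\le408\,\varepsilon H^{-3/2}$.

*Proof.* Choose an integer $p$ with $\vartheta=2\pi p/S\in[\tfrac12H^{-1/2},H^{-1/2}]$. On $\mathbb Z_S$, let every action move $s$ to $s\pm p$ with equal probabilities and pay
$$
r(s)=\tfrac H2(1-\gamma\cos\vartheta)\cos(2\pi s/S).
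$$
Then $|r|\le3/4$ and $Q^*(s,a)=V^*(s)=\frac H2\cos(2\pi s/S)$. Set
$$
D^*(s)=\tfrac12\big(V^*(s+p)-V^*(s-p)\big)=-\tfrac H2\sin\vartheta\,\sin(2\pi s/S).
$$
Write $\operatorname{avg}$ for the uniform average over states. Since $\sin\vartheta\ge0.9\vartheta$ and $\operatorname{avg}|\sin(2\pi s/S)|\ge1/2$, we have $\operatorname{avg}|D^*|\ge\sqrt H/9$.

Start from $Q_0=0$. Fix $s$ and two actions $a\ne a'$, and let $\chi_j,\chi_j'$ be the signs of their sampled moves. Subtracting the two coordinates of (3) and solving gives
$$
Q_k(s,a)-Q_k(s,a')=\gamma\sum_{j<k}\ell_{k-j}(\chi_j-\chi_j')D_j,
$$
where $D_j=\tfrac12(V_j(s+p)-V_j(s-p))$.

For $k>T$, put $\eta_k=(\sum_{i\le k-T}\ell_i^2)^{1/2}$. Replace $D_j$ by $D^*(s)$ for all $j\ge T$. The resulting change is a sum of martingale differences, so by (4) its $L^2$ norm is at most $\gamma\sqrt2\,\eta_k/20$. After this replacement, condition on the first $T$ iterations and apply (F1). We obtain
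$$
\mathbb E|Q_k(s,a)-Q_k(s,a')|\ge\gamma\big(|D^*(s)|-\sqrt2/20\big)\eta_k.
$$

Next, average the inequality $V_k(s)-Q_k(s,a')\ge(Q_k(s,a)-Q_k(s,a'))_+$ over ordered pairs $a\ne a'$ and over $s$. Using $\sqrt2\le\sqrt H$, we get
$$
\operatorname{avg}\mathbb E(V_k-\bar Q_k)\ge\frac\gamma2\Big(\frac19-\frac1{20}\Big)\sqrt H\,\eta_k\ge\frac{\sqrt H}{68}\eta_k. \tag{8}
$$

The uniform distribution is invariant and $\operatorname{avg}r=0$. Therefore
$$
\gamma\operatorname{avg}\mathbb E(V_k-\bar Q_k)=\operatorname{avg}e_k+H^{-1}\operatorname{avg}\mathbb E\bar Q_k.
$$
Take Abel means and let $z\uparrow1$. By Lemma 3, (5) and $\operatorname{avg}V^*=0$, the upper limit of the right side is at most $3\varepsilon/H$. Since $\eta_k\uparrow\|\ell\|$, inequality (8) shows that the lower limit of the left side is at least $\sqrt H\|\ell\|/136$. ∎

### C. The lower bound

**Theorem 1.** There are absolute constants $c,C>0$ such that the following holds. Let $0<\varepsilon\le1$, and let $S\ge(2H/\varepsilon)^C$ be a multiple of $A$. Then every $(T,\varepsilon)$-accurate TD-error controller satisfies
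$$
T\ge cH^4/\varepsilon^2.
$$

*Proof.* We may assume $T\le H^4/\varepsilon^2$. With $C=4C_0+2$, both propositions apply. They give $H/(264T)\le408^2\varepsilon^2/H^3$. ∎

**Remark 1.** The bound is tight up to logarithms. Constant step-size Q-learning is $(\tilde O(H^4/\varepsilon^2),\varepsilon)$-accurate by [4, Theorem 2], applied to the most recent $T$ iterations after an affine change of the rewards.

### D. Time-varying averaging schemes

Time invariance can be replaced by positivity. Consider
$$
Q_0=0,\qquad Q_k=\sum_{j<k}c_{kj}(Q_j+\delta_j),\qquad c_{kj}\ge0,\quad\sum_jc_{kj}\le1, \tag{9}
$$
with deterministic weights. This includes every step-size schedule in $[0,1]$, anchoring to $Q_0$, periodic target updates, minibatches and iterate averaging.

**Theorem 2.** There is an MDP with $\lceil H\rceil+3$ states on which, for every scheme (9), the inequality $\mathbb E\|Q_T-Q^*\|_\infty\le\varepsilon\le H/1536$ implies $T\gtrsim H^4/\varepsilon^2$.

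*Proof.* Let $J=\lceil H\rceil$. The states $+$, $-$ and $J$ are absorbing, with rewards $1$, $-1$ and $0$. At state $i\in\{0,\dots,J-1\}$, every action pays zero. It leads to $i+1$ with probability $\gamma$, and otherwise jumps to $+$ or $-$ with equal probabilities. Thus $V^*(0)=0$.

Define a Markov chain on time indices that moves from $k$ to $j$ with probability $c_{kj}$ and stops with the remaining probability. Let $\nu$ be its number of moves. Induction gives $V_k(\pm)=\pm u_k$, where
$$
u_k=H(1-\mathbb E_k\gamma^\nu)\ge\tfrac H2\,\mathbb P_k(\nu\ge J).
$$
Accuracy at $+$ gives $\mathbb E_T\gamma^\nu\le\varepsilon/H$. Since $\gamma^H\ge1/4$, it follows that $\mathbb P_T(\nu<2J)\le32\varepsilon/H\le1/2$.

Fix $i<J$ and $a\ne a'$. Let $B_j$ indicate that the sample of $(i,a)$ jumps at time $j$. Condition on all samples except the signs of these jumps. By (F1),
$$
\mathbb E|Q_k(i,a)-Q_k(i,a')|\ge\frac\gamma{\sqrt2}\,\mathbb E\Big(\sum_jc_{kj}^2u_j^2B_j\Big)^{1/2}.
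$$

Put $m=2T/J$ and keep only the indices with $0<k-j\le m$. By Cauchy–Schwarz, the square root is at least $\sum c_{kj}u_jB_j/(\sum B_j)^{1/2}$, with $0/0=0$. By Jensen's inequality,
$$
\mathbb E\Big[B_j\Big/\Big(\sum_{j'}B_{j'}\Big)^{1/2}\Big]\ge H^{-1}(1+m/H)^{-1/2}.
$$
The maximum of two numbers is their mean plus half their distance. Hence
$$
\mathbb EV_k(i)\ge\gamma^2\sum_jc_{kj}\mathbb EV_j(i+1)
+\frac{\mathbb P_k(\nu\ge J+1,\ \text{the first move has length}\le m)}{12\sqrt{1+m/H}}.
$$

Unroll this inequality from $(k,i)=(T,0)$, using $\gamma^{2i}\ge1/16$ for $i<J$. The moves have total length at most $T$. So on the event $\nu\ge2J$, at least $J/2$ of the first $J$ moves have length at most $m$. Therefore
$$
\varepsilon\ge\mathbb EV_T(0)\ge\frac{H}{768\sqrt{1+2T/H^2}}.
$$
For $\varepsilon\le H/1536$, this gives $T\ge\frac38H^4/(768\varepsilon)^2$. ∎

## IV. A Filter After the Switch

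### A. Q-learning with a lead filter

We now allow asynchronous sampling. Let $I_k(x)\in\{0,1\}$ indicate whether $x$ is observed at time $k$. The vectors $I_k$ are i.i.d. and independent of the transitions, with known means $d(x)\ge d_{\min}>0$. The synchronous model has $d\equiv1$. In the model of [1], exactly one pair is observed at each time.

**Algorithm 1.** Choose $0<\beta\le\alpha\le1$ and set $W_0=V_0$. For $k\ge0$, compute
$$
\begin{aligned}
U_k&=W_k+\tfrac\alpha\beta(V_k-W_k),\\
Q_{k+1}(x)&=Q_k(x)+\tfrac{\beta I_k(x)}{d(x)}\big[r(x,s_k'(x))+\gamma U_k(s_k'(x))-Q_k(x)\big],\\
W_{k+1}&=(1-\alpha)W_k+\alpha V_k.
\end{aligned}
$$

The map from $V$ to $U$ is the lead filter $\frac\alpha\beta\cdot\frac{1-(1-\beta)z}{1-(1-\alpha)z}$. Its zero cancels the pole of the table update. To see this, write
$$
Q_{k+1}=(1-\beta)Q_k+\beta(R+\gamma PU_k+w_k),
$$
where $w_k$ is a martingale difference. Also note that $W_{k+1}=(1-\beta)W_k+\beta U_k$. Then $Z_k:=Q_k-R-\gamma PW_k$ satisfies
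$$
Z_{k+1}=(1-\beta)Z_k+\beta w_k,\qquad\|Z_0\|_\infty\le3. \tag{10}
$$
The remaining dynamics form the switching system
$$
Q_k=R+\gamma PW_k+Z_k,\qquad W_{k+1}=(1-\alpha)W_k+\alpha\Pi_{Q_k}Q_k. \tag{11}
$$
Thus values propagate at rate $\alpha$, while the noise that reaches the switch is averaged at the smaller rate $\beta$.

We extend $Z,Q,V,W$ to negative times by their initial values. Since $W_0=V_0$, equation (11) then holds for all $k\in\mathbb Z$.

**Remark 2.** In the synchronous model, define $\tilde Q_k(s,a)=W_k(s)+\frac\alpha\beta(Q_k(s,a)-W_k(s))$. Its row maxima are $U_k$, its greedy actions are those of $Q_k$, and
$$
\tilde Q_{k+1}(s,a)=\tilde Q_k(s,a)+\alpha\big[r+\gamma U_k(s')-U_k(s)\big]+\beta\big[U_k(s)-\tilde Q_k(s,a)\big].
$$
This is advantage learning [14], so the policy bound below applies to that one-table algorithm.

### B. Comparison of two trajectories

Define
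$$
\sigma^2(x)=\operatorname{Var}\big[r(x,s')+\gamma V^*(s')\big],\qquad b(x)=\sqrt H+\sigma^2(x)/\sqrt H.
$$
Then $b\ge\max\{\sigma,\sqrt H\}$. The next lemma is a form of the total variance bound of [3]. The quadratic function in its proof is the one used in [5].

**Lemma 4.** There is a vector $h$ with $22H^{3/2}\le h\le26H^{3/2}$ such that, for all $(s,a)$,
$$
b(s,a)+\gamma(Ph)(s,a)\le\big(1-\tfrac1{2H}\big)h(s).
$$

*Proof.* On $[-H,H]$, the function $\psi(v)=3H^2+2Hv-v^2$ is increasing and $4H$-Lipschitz, with values in $[0,4H^2]$. The variable $Y=r+\gamma V^*(s')$ lies in $[-H,H]$, has mean $Q^*(s,a)$, and satisfies $|Y-V^*(s')|\le2$. Hence
$$
\mathbb E\psi(V^*(s'))\le\mathbb E\psi(Y)+8H\le\psi(V^*(s))-\sigma^2(s,a)+8H.
$$
With $h=(\psi(V^*)+22H^2)/\sqrt H$, this gives $b+\gamma Ph\le h(s)-13\sqrt H$. Finally, $13\sqrt H\ge h(s)/(2H)$. ∎

**Lemma 5.** Let $(Z,Q,W)$ and $(Z',Q',W')$ solve (11) on $\mathbb Z$ and be bounded as $k\to-\infty$. With $\rho=1-\alpha/(2H)$ and entrywise division,
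$$
\max\{\|Q_k-Q_k'\|_\infty,\|W_k-W_k'\|_\infty\}\le26H^{3/2}\sup_{m\ge0}\rho^m\big\|(Z_{k-m}-Z'_{k-m})/b\big\|_\infty.
$$

*Proof.* Put $y_k=\|(W_k-W_k')/h\|_\infty$ and $\zeta_k=\|(Z_k-Z_k')/b\|_\infty$. By Lemma 4,
$$
|Q_k-Q_k'|(s,a)\le\big(1-\tfrac1{2H}\big)h(s)\max\{y_k,\zeta_k\}.
$$
The difference of the row maxima obeys the same bound. Hence $y_{k+1}\le\rho\max\{y_k,\zeta_k\}$. Iterating from $-\infty$ proves both estimates. ∎

### C. Analysis of the final iterate

The lead filter has the large gain $\alpha/\beta$, so it could amplify the noise $w_k$. We control this effect by comparing the trajectory with its own time shifts. For a random vector $v$, write $\langle v\rangle=(\mathbb E\|v\|_\infty^q)^{1/q}$.

**Theorem 3.** There is an absolute constant $c_1\in(0,1]$ such that the following holds. Suppose
$$
q\ge\max\{2,\ln(n/\beta)\},\qquad\alpha=\frac{c_1d_{\min}}{qH^2},\qquad0<\beta\le\frac\alpha{2H}.
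$$
Put $\varepsilon_0=(q\beta H^3/d_{\min})^{1/2}$ and $\theta=1-\beta/2$. Let $\pi_k$ be greedy for $Q_k$. Then, for all $k\ge0$,
$$
\langle Q_k-Q^*\rangle\lesssim\varepsilon_0+H\theta^k,\qquad
\langle V^*-V^{\pi_k}\rangle\lesssim\varepsilon_0+\sqrt H\,\varepsilon_0^2+H\theta^k.
$$

*Proof.* Abbreviate $d_{\min}$ to $d$. Define
$$
X_j=\|U_j-V^*\|_\infty+\|Q_j-Q^*\|_\infty,\qquad\Lambda_j=1+C_1\sqrt H\,\theta^j,
$$
where $\Lambda_j$ is defined for all $j\in\mathbb Z$. We show by induction that $\langle X_k\rangle\le\sqrt H\Lambda_k$. Assume this for $0\le j<k$; for $k=0$ the assumption is empty. Until $c_1$ and $C_1$ are chosen, implicit constants do not depend on them.

*Step 1: the noise.* The bracket in Algorithm 1 differs from $r+\gamma V^*(s')-Q^*(x)$ by at most $X_j$. Therefore
$$
\mathbb E[w_j(x)^2\mid\text{past}]\le(\sigma(x)+X_j)^2/d,\qquad|w_j(x)|\le2(H+X_j)/d.
$$
Apply (F3), Minkowski's inequality and the induction hypothesis. Taking a maximum over $x$ costs at most $n^{1/q}\le e$. For deterministic $a_j$, we obtain
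$$
\Big\langle\sum_{j<k}a_jw_j/b\Big\rangle\lesssim\sqrt{\frac qd}\,\|(a_j\Lambda_j)_j\|_2+\frac{q\sqrt H}d\,\|(a_j\Lambda_j)_j\|_q. \tag{12}
$$

Let $t\le k$. By (10), the noise in $Z_t$ has coefficients $a_j=\beta(1-\beta)^{t-1-j}$ for $0\le j<t$. Since $1-\beta\le\theta^2$ and $\Lambda_{t-i}\le\theta^{-i}\Lambda_t$,
$$
a_j\Lambda_j\le2\beta\theta^{t-1-j}\Lambda_t.
$$
As $\beta^{-1/q}\le e$, the two sequence norms in (12) are $O(\sqrt\beta\Lambda_t)$ and $O(\beta\Lambda_t)$. Using $q\beta H/d\le1$ and adding the initial term gives
$$
\langle Z_t/b\rangle\lesssim\sqrt{q\beta/d}\,\Lambda_t+\theta^t/\sqrt H. \tag{13}
$$

Now consider $Z_t-Z_{t-i}$ for $i\ge1$. The at most $i$ noise terms with $j\ge t-i$ have the coefficients above. The earlier terms are those of $Z_{t-i}$, multiplied by a factor of modulus $1-(1-\beta)^i\le\min\{1,\sqrt{\beta i}\}$. The two sequence norms are thus $O(\beta\sqrt i\,\Lambda_{t-i})$ and $O(\beta\Lambda_{t-i})$. The coefficient of $Z_0$ has modulus at most $\beta i\theta^{t-i}$. Hence
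$$
\langle(Z_t-Z_{t-i})/b\rangle\lesssim\beta\theta^{-i}\Big[\Big(\sqrt{\frac{qi}d}+\frac{q\sqrt H}d\Big)\Lambda_t+\frac{i\theta^t}{\sqrt H}\Big]. \tag{14}
$$

*Step 2: comparison.* The right sides of (13) and (14) grow by at most the factor $1/\theta$ when $t$ decreases by one, and $\rho\le\theta^2$. Bound the $q$-th power of the supremum in Lemma 5 by the sum of the $q$-th powers. This costs only the factor $(\sum_m\theta^{qm})^{1/q}\lesssim1$.

Comparison with the constant solution $(0,Q^*,V^*)$ gives
$$
\langle Q_k-Q^*\rangle+\langle W_k-V^*\rangle\lesssim\varepsilon_0\Lambda_k+H\theta^k. \tag{15}
$$
Comparison with the trajectory delayed by $i$ steps gives
$$
\langle Q_k-Q_{k-i}\rangle\lesssim\beta\theta^{-i}\Big[H^{3/2}\Big(\sqrt{\frac{qi}d}+\frac{q\sqrt H}d\Big)\Lambda_k+iH\theta^k\Big]. \tag{16}
$$

*Step 3: closing the loop.* Since $W_k=\sum_{i\ge1}\alpha(1-\alpha)^{i-1}V_{k-i}$,
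$$
U_k-W_k=\frac\alpha\beta\sum_{i\ge1}\alpha(1-\alpha)^{i-1}(V_k-V_{k-i}).
$$
We have $(1-\alpha)/\theta\le1-\alpha/2$. Thus $\sum_i\alpha(1-\alpha)^{i-1}\theta^{-i}i^p\lesssim\alpha^{-p}$ for $p\in\{0,\frac12,1\}$. Substituting (16) yields
$$
\langle U_k-W_k\rangle\lesssim H^{3/2}\Big(\sqrt{\frac{q\alpha}d}+\frac{q\alpha\sqrt H}d\Big)\Lambda_k+H\theta^k
\lesssim\sqrt{c_1H}\,\Lambda_k+H\theta^k. \tag{17}
$$

Because $\varepsilon_0^2\le c_1/2$, inequalities (15) and (17) imply
$$
\langle X_k\rangle\le C_2\big(\sqrt{c_1H}\,\Lambda_k+H\theta^k\big)
$$
for an absolute $C_2\ge1$. The choices $c_1=1/(4C_2^2)$ and $C_1=2C_2$ close the induction. The first assertion now follows from (15).

*Step 4: the greedy policy.* Let $\pi=\pi_k$, and use the subscript $\pi$ for the rows it selects. By (11),
$$
(I-\gamma P_\pi)(W_k-V^\pi)=Z_{k,\pi}-(V_k-W_k).
$$
Lemma 4 gives $(I-\gamma P_\pi)^{-1}b_\pi\le h$. Therefore, on every sample path,
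$$
\|V^*-V^\pi\|_\infty\le\|W_k-V^*\|_\infty+26H^{3/2}\|Z_k/b\|_\infty+\frac{H\beta}\alpha\|U_k-W_k\|_\infty.
$$
Since $H\beta/\alpha=\varepsilon_0^2/c_1\le1/2$, the second assertion follows from (13), (15) and (17). ∎

**Corollary 1.** Let $0<\varepsilon\le1$. With suitable constant gains, Algorithm 1 has $\mathbb E\|Q_k-Q^*\|_\infty^2\le\varepsilon^2$ at all times after
$$
\tilde O\Big(\frac{H^3}{d_{\min}\varepsilon^2}\Big)
$$
iterations. With suitable constant gains, it has $\mathbb E\|V^*-V^{\pi_k}\|_\infty^2\le\varepsilon^2$ at all times after
$$
\tilde O\Big(\frac{H^3}{d_{\min}\varepsilon^2}+\frac{H^{7/2}}{d_{\min}\varepsilon}\Big)
$$
iterations.

The gains are given in the Appendix.

## V. Comparative Analysis

The table lists samples per pair under synchronous sampling. Logarithms are omitted.

| Method | Reference | Bound |
|---|---|---|
| Any estimator | [3] | at least $H^3/\varepsilon^2$ |
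| Q-learning with constant or rescaled linear steps | [4] | of order $H^4/\varepsilon^2$ |
| Every TD-error controller | Theorem 1 | at least $H^4/\varepsilon^2$ |
| Every time-varying averaging scheme | Theorem 2 | at least $H^4/\varepsilon^2$ |
| Variance reduction with epochs and batches | [10], [11] | at most $H^3/\varepsilon^2$ |
| Minibatch mirror descent value iteration, small $\varepsilon$ | [16] | at most $H^3/\varepsilon^2$ |
| Lead filter with constant gains, final iterate | Theorem 3 | at most $H^3/\varepsilon^2$ |

Theorems 1 and 2 lose no logarithmic factor. Under synchronous or uniform sampling, Corollary 1 matches the minimax rate for the table when $\varepsilon\le1$, and for the greedy policy when $\varepsilon\le H^{-1/2}$. That rate was already known to be attainable. What Theorem 3 adds is that a time-invariant first-order filter attains it at the final iterate, without batches or epochs.

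The results have the following limits. The lower bounds are for synchronous sampling, and Theorem 1 needs polynomially many states. They do not cover gains learned from data, or weights that are both time-varying and signed. Algorithm 1 requires the sampling probabilities to be known.

## VI. Conclusion

No symmetric linear time-invariant controller driven by the TD error improves on the $H^4$ dependence of Q-learning. A first-order filter after the maximization achieves $H^3$. A scalar filter commutes with any fixed selection matrix, so this separation is caused by the switching itself. Whether signed time-varying filters before the switch can beat $H^4$ is not settled here.

## References

[1] D. Lee, "Final iteration convergence bound of Q-learning: Switching system approach," arXiv, 2022.

[2] D. Lee, J. Hu, and N. He, "A discrete-time switching system analysis of Q-learning," *SIAM J. Control Optim.*, 2023.

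[3] M. G. Azar, R. Munos, and H. J. Kappen, "Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model," *Machine Learning*, 2013.

[4] G. Li, C. Cai, Y. Chen, Y. Wei, and Y. Chi, "Is Q-learning minimax optimal? A tight sample complexity analysis," *Operations Research*, 2024.

[5] Y. Peng, "Hitting-time bounds for asynchronous Q-learning," arXiv:2610.13901, 2026.

[6] D. Lee, "Sign-separated asymmetric finite-time error analysis of Q-learning," arXiv:2605.16103, 2026.

[7] V. Goyal and J. Grand-Clément, "A first-order approach to accelerated value iteration," *Operations Research*, 2023.

[8] L. Lessard, B. Recht, and A. Packard, "Analysis and design of optimization algorithms via integral quadratic constraints," *SIAM J. Optim.*, 2016.

[9] H. Mohammadi, M. Razaviyayn, and M. R. Jovanović, "Tradeoffs between convergence rate and noise amplification for momentum-based accelerated optimization algorithms," arXiv, 2022.

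[10] A. Sidford, M. Wang, X. Wu, L. F. Yang, and Y. Ye, "Near-optimal time and sample complexities for solving Markov decision processes with a generative model," *NeurIPS*, 2018.

[11] M. J. Wainwright, "Variance-reduced Q-learning is minimax optimal," arXiv, 2019.

[12] G. Li, Y. Wei, Y. Chi, Y. Gu, and Y. Chen, "Sample complexity of asynchronous Q-learning: Sharper analysis and variance reduction," *IEEE Trans. Inf. Theory*, 2022.

[13] M. G. Azar, R. Munos, M. Ghavamzadeh, and H. J. Kappen, "Speedy Q-learning," *NeurIPS*, 2011.

[14] L. C. Baird, *Reinforcement Learning Through Gradient Descent*, Ph.D. thesis, Carnegie Mellon University, 1999.

[15] M. G. Bellemare, G. Ostrovski, A. Guez, P. S. Thomas, and R. Munos, "Increasing the action gap: New operators for reinforcement learning," *AAAI*, 2016.

[16] T. Kozuno et al., "KL-entropy-regularized RL with a generative model is minimax optimal," arXiv, 2022.

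[17] M. Bedaywi, A. Rakhsha, and A.-m. Farahmand, "PID accelerated temporal difference algorithms," *Reinforcement Learning Conference*, 2024.

[18] T. P. Lillicrap et al., "Continuous control with deep reinforcement learning," *ICLR*, 2016.

[19] Z. Wang et al., "Dueling network architectures for deep reinforcement learning," *ICML*, 2016.

[20] S. J. Szarek, "On the best constants in the Khinchin inequality," *Studia Math.*, 1976.

[21] J. B. Conway, *Functions of One Complex Variable I*, 2nd ed., Springer, 1978, Ch. XII.

[22] I. Pinelis, "Optimum bounds for the distributions of martingales in Banach spaces," *Ann. Probab.*, 1994, Theorem 4.1.

## Appendix

*Proof of Corollary 1.* Let $\xi=\varepsilon^2$ for the table, and $\xi=\min\{\varepsilon^2,\varepsilon/\sqrt H\}$ for the policy. Set
$$
q=C_3\ln\frac{2nH}{d_{\min}\varepsilon},\qquad
\alpha=\frac{c_1d_{\min}}{qH^2},\qquad
\beta=\frac{c_2\,\xi\,d_{\min}}{qH^3}.
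$$
Then $\varepsilon_0^2=c_2\xi$. For a sufficiently small absolute $c_2\le c_1/2$, we have $\beta\le\alpha/(2H)$, and the time-independent terms in the relevant bound of Theorem 3 total at most $\varepsilon/2$.

Moreover,
$$
\frac n\beta\le\frac q{c_2}\Big(\frac{2nH}{d_{\min}\varepsilon}\Big)^4.
$$
Hence $q\ge\max\{2,\ln(n/\beta)\}$ for a sufficiently large absolute $C_3$.

The remaining term is at most $CHe^{-\beta k/2}$. It is at most $\varepsilon/2$ whenever $k\ge(2/\beta)\ln(2CH/\varepsilon)$. Since $q\ge2$, the mean square bounds follow. ∎
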